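# A trichotomy for the k-optimality hierarchy of bilevel mixed 0-1 programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel program with a binary follower can be relaxed by asking only that the follower's response be optimal within Hamming distance $k$. We classify the convergence of this hierarchy for every class of follower matrices with bounded integer entries that is closed under taking submatrices and repeating columns. The error is measured in the follower's objective and right-hand side, relative to the number $n$ of follower variables, as $n\to\infty$. It either vanishes at a finite level, or decays at a rate between $k^{-2}$ and $k^{-1/2}$, or does not tend to zero. Circuits and VC dimension decide which case occurs. In the first case, the level is exactly the largest $\ell_1$-norm of a circuit. In the second, the worst-case exponent is $\theta-1$ whenever the growth exponent $\theta$ of the subdeterminants is positive. Under a uniform Slater condition, the upper estimates carry over to the bounds for zero-sum problems. They also give convergence for arbitrary bounded leader objectives when the follower's objective is randomly perturbed.

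## 1 Introduction

We study the bilevel problem

$$[\mathrm{BP}]\qquad \eta^*=\max\Big\{\alpha_1^Tx+\alpha_2^Ty:\ x\in\mathcal X,\ y\in\arg\max_{\hat y\in\mathcal P(x)}\beta^T\hat y\Big\},$$

where $\mathcal P(x)=\{y\in\{0,1\}^n\cap Q(x): Ax+By\le d\}$. Here $Q(x)$ is a face of $[0,1]^n$ that records the variables fixed by the leader, for instance by interdiction. The set $\mathcal X$ is arbitrary, maxima are read as suprema, and $\eta^*$ is assumed finite.

A point $y\in\mathcal P(x)$ is *$k$-optimal* if no point of $\mathcal P(x)$ within Hamming distance $k$ has a larger value of $\beta^Ty$. Admitting all $k$-optimal responses gives a problem $\mathrm{BP}_k$ with value $\eta_k^*$, and

$$\eta_1^*\ge\eta_2^*\ge\dots\ge\eta_n^*=\eta^*.$$

This hierarchy was introduced in [1, 15]. For mixed-integer linear data, each fixed level is a single-level mixed-integer program of polynomial size. In the experiments of [1], small levels are already very accurate. We ask for which followers the hierarchy converges uniformly in $n$, and how fast.

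**Assumption 1.** *The matrix $B$ belongs to a class $\mathcal B$ of integer matrices with entries in $[-\Delta,\Delta]$, where $\Delta\ge1$ is an integer. The class is closed under deleting rows and under deleting, permuting and repeating columns.*

**Assumption 2.** $\|\beta\|_\infty\le1$.

The number of rows is not restricted, and any family of matrices with bounded integer entries generates such a class.

Some slack in the constraints is needed for convergence. Under the constraints $y_1=\dots=y_n$ with $\beta=\mathbf 1$, the zero vector is $(n-1)$-optimal and loses $n$. We therefore call a feasible point $y$ of $\max\{\beta^Ty:By\le d,\ y\in\{0,1\}^n\}$ *$\gamma$-dominated* if some $y^*\in\{0,1\}^n$ satisfies

$$By^*\le d-\gamma n\mathbf 1,\qquad \beta^Ty^*\ge\beta^Ty+\gamma n .$$

The *error* $\gamma_k$ of level $k$ is the supremum of those $\gamma>0$ for which, for infinitely many $n$, some instance has a $\gamma$-dominated $k$-optimal point. It is $0$ if there is no such $\gamma$.

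Three parameters of $\mathcal B$ govern the error.

- A *circuit* of a matrix is an integer kernel vector with coprime entries and inclusion-minimal nonempty support. The *circuit norm* $c$ is the supremum of the $\ell_1$-norms of circuits of members of $\mathcal B$.
- A set $J$ of columns is *shattered* if, for some integer $t$, every subset of $J$ equals $\{j\in J:B_{ij}\ge t\}$ for some row $i$. The *dimension* $D$ is the supremum of the sizes of shattered sets.
- Let $H(s)$ be the maximum of $1$ and of $|\det G|^{1/s}$ over all $s\times s$ members $G$. The *determinant exponent* is $\theta=\limsup_{s\to\infty}\log H(s)/\log s$. By Hadamard's inequality, $0\le\theta\le1/2$.

**Theorem 1.** *Under Assumptions 1 and 2, exactly one of the following holds.*

(i) *$c<\infty$. Then $\gamma_k=0$ for $k\ge c$, and $\gamma_k\ge1/(4\Delta k^2)$ for $k<c$.*

(ii) *$c=\infty$ and $D<\infty$. Then, with $D'=\max\{D,2\}$,*
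$$\frac1{4\Delta k^2}\le\gamma_k\le O\big(k^{-1/2-1/(2D')}\big).$$
*The exponent $\limsup_{k\to\infty}\log\gamma_k/\log k$ equals $\theta-1$ if $\theta>0$, and lies in $[-2,-1]$ if $\theta=0$.*

(iii) *$D=\infty$. Then $\gamma_k\ge1/(4\Delta)$ for every $k$.*

Thus the error can never decay exponentially without vanishing, and it can never decay only logarithmically.

We next pass to the bounds themselves. Fix $\delta\in(0,1/2]$. We say that BP has *margin $\delta$* if for every $x\in\mathcal X$ some $\bar y\in Q(x)$, possibly fractional, satisfies $Ax+B\bar y\le d-\delta n\mathbf 1$. Let

$$g_k=\limsup_{n\to\infty}\ \sup\ \frac{\eta_k^*-\eta^*}{n},$$

where the supremum is over zero-sum problems ($\alpha_2=-\beta$) with $n$ follower variables and margin $\delta$.

**Theorem 2.** *If $D<\infty$, then $g_k\le(1+1/\delta)\gamma_k$. If $\mathcal B$ is closed under appending a column of ones, then Theorem 1 holds with $g_k$ in place of $\gamma_k$ and with the explicit lower bounds halved.*

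**Theorem 3.** *Let $D<\infty$ and $\|\alpha_2\|_\infty\le1$, and let BP have margin $\delta$. Suppose the $\beta_j$ are independent, with densities on $[-1,1]$ bounded by $\phi$, and all other data are fixed. Then, for fixed $k$ and $n\to\infty$,*
$$\mathbb E[\eta_k^*-\eta^*]\le\Big(8\sqrt{\phi(1+1/\delta)\gamma_k}+o(1)\Big)n .$$

The earlier guarantees known to us concern exactness. The hierarchy is exact for matroid followers [1, 15]. Graver's test sets [8] make it exact at a bounded level when there are few rows or a bounded block structure [6]. Briański et al. [5] showed that, for systems of equations, bounded circuits and bounded Graver bases are equivalent. Case (i) is different: Section 5.2 gives a class with $c=3$ that needs level $n$ for exactness. Battista and Ralphs [4] relate the hierarchy to intersection cuts.

Our general upper bound applies the rounding method of Lovász, Spencer and Vesztergombi [11], in the manner of the $\varepsilon$-approximations of [14]. Alon et al. [3] use discrepancy for a related margin question in boosting. The main new steps are termination at level $c$ (Proposition 3) and the lower bounds that hold in every class (Propositions 4 and 6).

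The scope of the results is as follows.

- Errors are measured on the scale $n$. This is informative when capacities grow with the number of items, as in the experiments of [1]. It says nothing useful about constraints with bounded slack, such as those of vertex cover.
- The exponent is a limit superior. When $\theta=0$, subdeterminants do not determine it: Section 5.3 gives totally unimodular classes with exponents $-1$ and $-2$.

**Notation.** A *signed member* of $\mathcal B$ is a member with some columns negated. Negation does not change circuit norms. Given $y\in\{0,1\}^n$, we negate the columns of $B$ and the entries of $\beta$ for which $y_j=1$, and call the results $C$ and $\pi$. Flipping the variables in a set with incidence vector $u$ then changes $By$ by $Cu$ and the objective by $\pi^Tu$. Implied constants may depend on $\mathcal B$, $\delta$ and $\varepsilon$.

## 2 Upper bounds on the error

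In this section we construct small improving moves. We first do so for any matrix, and then for classes with bounded circuits.

### 2.1 General matrices

Let $B$ be a real matrix with entries in $[-1,1]$. The *discrepancy* of a matrix $G$ is the minimum of $\|G\chi\|_\infty$ over sign vectors $\chi$. Let $h(s)$ be the largest discrepancy of a matrix formed by at most $s$ columns of $B$ and one additional row with entries $\pm1$. Put

$$E_k=\sum_{j\ge1}2^{-j}h(2^jk).$$

Both quantities are invariant under negating columns.

**Lemma 1.** *Let $C$ be obtained from $B$ by negating columns, and suppose $E_k\le k/2$. For every $\pi$ and every $z\ge0$ with $\|z\|_1\le k/2$, there is an integer vector $u$ with*
$$\lfloor z\rfloor\le u\le\lceil z\rceil,\qquad \|u\|_1\le k,\qquad \pi^Tu\ge\pi^Tz,\qquad \|C(u-z)\|_\infty\le E_k .$$

*Proof.* We follow [11]. There are finitely many candidates for $u$, so by approximation from below we may assume that $z$ is dyadic. We remove its binary digits one at a time, starting with the least significant.

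Suppose the current vector has entries in $2^{-j}\mathbb Z$ and norm at most $k$. At most $2^jk$ entries are odd multiples of $2^{-j}$. Choose signs $\chi$ on these entries with $\|C\chi\|_\infty\le h(2^jk)$ and $|\mathbf 1^T\chi|\le h(2^jk)$. Replacing $\chi$ by $-\chi$ if necessary, we have $\pi^T\chi\ge0$. Now add $2^{-j}\chi$.

The norm never exceeds $k/2+E_k\le k$. The process therefore continues down to $j=1$ and produces $u$. ■

**Proposition 1.** *Let $B$ have real entries in $[-1,1]$, let $1\le k\le n$, and put $\tau=4nE_k/k$. For any $\beta$ and $d$, every $k$-optimal point $y$ satisfies*
$$\beta^Ty\ge\beta^Ty^*\quad\text{for all }y^*\in[0,1]^n\text{ with }By^*\le d-\tau\mathbf 1 .$$

*Proof.* Suppose $y^*$ violates the claim. Put $z_j=|y_j^*-y_j|$ and $w=d-By\ge0$. Then $Cz\le w-\tau\mathbf 1$ and $\pi^Tz>0$.

If $E_k>k/2$, then $w\ge(\tau-n)\mathbf 1\ge\mathbf 1$. Every single flip is then feasible, and one of them improves $y$.

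Otherwise apply Lemma 1 to $kz/(2n)$. It gives a binary vector $u$ with $\|u\|_1\le k$, $\pi^Tu>0$ and
$$Cu\le\frac{k}{2n}w-2E_k\mathbf 1+E_k\mathbf 1\le w .$$
In both cases $y$ is not $k$-optimal. ■

We use three published discrepancy bounds.

- **(D1)** An $m\times s$ matrix with entries in $[-1,1]$ has discrepancy $O\big(\sqrt{\min\{m,s\}\log(2+m/s)}\big)$ [16].
- **(D2)** Suppose a set system induces $O(r^\ell)$ sets on any $r$ points, where $\ell>1$. Then its discrepancy on any $s$ points is $O(s^{1/2-1/(2\ell)})$ [12].
- **(D3)** A real $m\times s$ matrix has discrepancy $O\big(\sqrt{\log(2m)\log(2s)}\big)\cdot\max|\det G|^{1/t}$, where the maximum is over all $t$ and all $t\times t$ submatrices $G$ [9]. This sharpens [13].

**Proposition 2.** *Let $D<\infty$. A member of $\mathcal B$ with $s$ columns has at most $(s+1)^{2\Delta D}$ distinct rows. Let $\vartheta=1/2-1/(2D')$, or let $\vartheta=\theta+\varepsilon$ with $0<\varepsilon<1/2$. Then $E_k=O(k^\vartheta)$ uniformly over the matrices $B/\Delta$ with $B\in\mathcal B$, and $\gamma_k=O(k^{\vartheta-1})$.*

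*Proof.* A row equals $-\Delta\mathbf 1$ plus the sum of the incidence vectors of its $2\Delta$ threshold sets. By the Sauer–Shelah lemma, each threshold yields at most $(s+1)^D$ sets on $s$ columns. This bounds the number of rows.

Apply (D2) to all threshold sets, together with the full set and the positive part of the additional row. This gives $h(s)=O(s^\vartheta)$ for the first choice of $\vartheta$.

A minor of order $t\ge2$ that uses the additional row is at most $tH(t-1)^{t-1}$ in absolute value. Since the number of distinct rows is polynomial, (D3) gives $h(s)=O(s^\vartheta)$ for the second choice.

Summing a geometric series bounds $E_k$, and Proposition 1 bounds $\gamma_k$. ■

### 2.2 Bounded circuits

We first record a standard fact.

**Lemma 2.** *Suppose $C\mathbf 1\le0$ and $\pi^T\mathbf 1>0$. Then some circuit $u\ge0$ of a row submatrix of $C$ satisfies $Cu\le0$ and $\pi^Tu>0$.*

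*Proof.* The function $\pi^Tz$ is positive on some extreme ray of the pointed cone $\{z\ge0:Cz\le0\}$. On the support of this ray, the tight rows have a one-dimensional kernel. Hence the ray is generated by a circuit. ■

A circuit need not be a move, because it may use a column several times when only one copy is present. The next lemma supplies substitutes for the missing copies.

**Lemma 3.** *Let $c<\infty$ and $\gamma>0$. There is a number $W=W(c,\Delta,\gamma)$ with the following property. If a signed member $C$ has $N$ columns and $C\mathbf 1\le-\gamma N\mathbf 1$, then any $W$ of its columns include two that are comparable in the coordinatewise order.*

*Proof.* Suppose $W$ columns are pairwise incomparable, and number them. Write $f(j)$ for the entry of a row $f$ in column $j$. For $a<b$, choose rows $f_{ab}$ and $g_{ab}$ with
$$f_{ab}(a)>f_{ab}(b),\qquad g_{ab}(a)<g_{ab}(b).$$
Color each triple of columns by the entries, in these three columns, of the six rows attached to its pairs.

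Let $T$ be a large odd integer. If $W$ is large enough, Ramsey's theorem gives $T+2$ columns, renumbered $0,\dots,T+1$, whose triples all have the same color. On these columns, $f_{ab}(j)$ and $g_{ab}(j)$ depend only on the position of $j$ relative to $a$ and $b$.

The row $f_{ab}$ is constant strictly between $a$ and $b$. It therefore decreases either just after $a$ or just before $b$. Put $F_a=f_{a,T+1}$ in the first case and $F_a=f_{0,a}$ in the second. For $1\le a,j\le T$, the entry $F_a(j)$ equals $p$, $q$ or $r$ according as $j<a$, $j=a$ or $j>a$, where the sequence $(p,q,r)$ has a strict decrease. In the same way we obtain rows $G_a$ whose values $(p',q',r')$ have a strict increase.

*Case 1: $q\notin\{p,r\}$.* Each $F_a$ is negative in at least $\gamma N/\Delta$ columns. By averaging, there are a column $v$, a value $\nu<0$ and a set $I$ of at least $\gamma T/\Delta^2$ indices such that $F_a(v)=\nu$ for all $a\in I$.

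Take the rows $F_a$ with $a\in I$, the columns in $I$, and a copy of $v$. This matrix has more columns than rows, so it has a circuit $z$. Subtracting the rows of consecutive indices $a<a'$ of $I$ gives
$$(q-p)z_a+(r-q)z_{a'}=0 .$$
So the entries $z_a$, $a\in I$, are all zero or all nonzero. They cannot all be zero, because $\nu\ne0$. Hence $c\ge\gamma T/\Delta^2$, which is false for large $T$. The case $q'\notin\{p',r'\}$ is the same.

*Case 2: $q\in\{p,r\}$ and $q'\in\{p',r'\}$.* Then $p>r$ and $p'<r'$. The vector
$$\frac{F_a}{p-r}+\frac{G_a}{r'-p'}$$
has sum at most $-\gamma N/\Delta$ and entries at least $-2\Delta$. It is therefore negative in at least $\gamma N/(2\Delta^2)$ columns. By averaging, there are a column $v$, values $\nu,\nu'$ and even indices $a_1<\dots<a_\ell$ such that
$$F_{a_i}(v)=\nu,\qquad G_{a_i}(v)=\nu',\qquad \frac{\nu}{p-r}+\frac{\nu'}{r'-p'}<0,\qquad \ell\ge\frac{\gamma(T-1)}{4\Delta^2(2\Delta+1)^2}.$$

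Take the rows $F_{a_i}$ for odd $i$ and $G_{a_i}$ for even $i$. Take the columns $1,a_1+1,\dots,a_\ell+1$, with variables $z_0,\dots,z_\ell$, and a copy of $v$, with variable $z_v$. Put $P_i=z_0+\dots+z_{i-1}$ and $Z=z_0+\dots+z_\ell$. The kernel equations read $P_i=-\psi$ for odd $i$ and $P_i=\psi'$ for even $i$, where
$$\psi=\frac{rZ+\nu z_v}{p-r},\qquad \psi'=\frac{r'Z+\nu'z_v}{r'-p'} .$$

The quantities $P_1,\dots,P_\ell,Z,z_v$ are independent coordinates. So there is a kernel vector with $Z=0$ and $z_v=1$, and it has $\psi+\psi'\ne0$. Circuits span the kernel, so some circuit also has $\psi+\psi'\ne0$. For this circuit,
$$z_i=P_{i+1}-P_i=\pm(\psi+\psi')\ne0\qquad(1\le i<\ell).$$
Hence $c\ge\ell-1$, which is again false for large $T$. ■

We combine Lemma 3 with linear grouping, a device from bin packing [7].

**Proposition 3.** *If $c<\infty$, then $\gamma_k=0$ for all $k\ge c$.*

*Proof.* Fix $\gamma>0$, let $n$ be large, and suppose that $y$ is $\gamma$-dominated by $y^*$. We find an improving move with at most $c$ flips.

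Restrict $C$ and $\pi$ to the columns where $y$ and $y^*$ differ. Then
$$\pi^T\mathbf 1\ge\gamma n,\qquad C\mathbf 1\le d-By-\gamma n\mathbf 1 .$$
Let $R$ be the set of rows of $C$ with sum at most $-\gamma n/2$. Every other row has slack at least $\gamma n/2\ge c\Delta$ at $y$, so $c$ flips cannot violate it.

By Lemma 3 and Dilworth's theorem, the columns of $C_R$ can be partitioned into at most $W=W(c,\Delta,\gamma/2)$ chains. Discard fewer than $c$ columns from each chain, and cut the rest into blocks of $c$ consecutive columns. Let $\tilde C$ consist of the largest column of each block, and let $\tilde\pi$ list the averages of $\pi$ over the blocks.

Consider one chain and one row. The differences between the largest and smallest entries of the blocks sum to at most $2\Delta$. Accounting also for the discarded columns, we obtain for large $n$
$$c\,\tilde C\mathbf 1\le C_R\mathbf 1+3c\Delta W\mathbf 1\le0,\qquad c\,\tilde\pi^T\mathbf 1\ge\gamma n-cW>0 .$$

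Lemma 2 gives an integer vector $\tilde u\ge0$ with $\|\tilde u\|_1\le c$, $\tilde C\tilde u\le0$ and $\tilde\pi^T\tilde u>0$. In each block $l$, flip the $\tilde u_l$ variables with the largest values of $\pi$. This is possible because $\tilde u_l\le c$. The resulting move $u$ satisfies $C_Ru\le\tilde C\tilde u\le0$ and $\pi^Tu\ge\tilde\pi^T\tilde u>0$. So $y$ is not $c$-optimal. ■

## 3 Lower bounds on the error

All three lower bounds use the same kind of certificate. A *$k$-obstruction of strength $\gamma$* consists of a signed member $C$, a vector $z\ge0$ with $\|z\|_1=1$, and a vector $\pi$ with $\|\pi\|_\infty\le1$, such that

$$Cz\le-\gamma\mathbf 1,\qquad \pi^Tz\ge\gamma,\tag{1}$$

$$\pi^Tu\le r\quad\text{for all integral }u\ge0,\ r\ge0\text{ with }\|u\|_1\le k\text{ and }Cu\le r\mathbf 1.\tag{2}$$

**Lemma 4.** *A $k$-obstruction of strength $\gamma$ implies $\gamma_k\ge\gamma$. If $\mathcal B$ is closed under appending a column of ones, it also implies $g_k\ge\gamma/2$.*

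*Proof.* Take $\lfloor Nz_j\rfloor$ copies of column $j$ of the underlying member of $\mathcal B$. Let $y$ equal $1$ on the copies of negated columns and $0$ elsewhere. Put $d=By$, and choose $\beta$ so that flipping a copy of $j$ gains $\pi_j$.

By (2) with $r=0$, the point $y$ is $k$-optimal. By (1), flipping all variables gains $\gamma N-O(1)$ and leaves slack $\gamma N-O(1)$ in every row. Letting $N\to\infty$ proves the first claim.

For the second claim, append $N$ columns of ones with $\beta_j=1$ and $y_j=1$, and again put $d=By$. A feasible move that drops $r$ of these items has $Cu\le r\mathbf 1$ and gains $\pi^Tu-r$. So $y$ is still $k$-optimal. Dropping all $N$ items shows that the margin is at least $1/2$. With a single leader decision, we get $\eta_k^*-\eta^*\ge\gamma N-O(1)$ and $n\le2N$. ■

### 3.1 Long circuits

**Proposition 4.** *If $1\le k<c$, there is a $k$-obstruction of strength $1/(4\Delta k^2)$.*

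*Proof.* Among the members having a circuit $\zeta$ of norm greater than $k$, choose one with the fewest rows. Restrict it to the support of $\zeta$, and negate columns so that $\zeta>0$. The resulting matrix $C$ has kernel $\mathbb R\zeta$. By minimality, its $m\ge1$ rows are linearly independent.

Delete row $i$. The kernel becomes two-dimensional, and it meets the nonnegative orthant in a cone with $\zeta$ in its relative interior. The two extreme rays of this cone are generated by circuits, which have norm at most $k$ by minimality. Their supports cover all $m+1$ columns, so $m\le2k-1$.

Row $i$ vanishes on $\zeta$ but not on the whole cone. Hence one of the two circuits, say $u^i$, has $(Cu^i)_i\le-1$. The vector $\sum_iu^i/|(Cu^i)_i|$ is nonnegative, has norm at most $km$, and is mapped by $C$ to $-\mathbf 1$. Adding a multiple of $\zeta$ gives a vector $z'\ge0$ with
$$Cz'=-\mathbf 1,\qquad \|z'\|_1=2km .$$

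Define
$$z=\frac{z'}{2km},\qquad \pi=\frac{\mathbf 1+kC^T\mathbf 1}{2\Delta k^2}.$$
Then $\|\pi\|_\infty\le1$, $Cz\le-\mathbf 1/(4k^2)$ and $\pi^Tz=1/(4\Delta k^2)$. This proves (1).

For (2), let $u\ne0$ be integral and nonnegative, with $\|u\|_1\le k$ and $Cu\le r\mathbf 1$. If $r=0$, then $Cu\ne0$, because $u$ is shorter than $\zeta$. So $\mathbf 1^TCu\le-1$, and $\pi^Tu\le0$. If $r\ge1$, then $2\Delta k^2\pi^Tu\le k+kmr\le2k^2r$. ■

The proof also shows that $c>k$ is always witnessed by a submatrix with at most $2k-1$ rows and $2k$ columns. For fixed $k$ and $\Delta$, the condition $\gamma_k=0$ is therefore described by finitely many forbidden submatrices.

### 3.2 Infinite dimension

**Proposition 5.** *If $D=\infty$, then for every $k$ there is a $k$-obstruction of strength $1/(4\Delta)$.*

*Proof.* Take $q=8\Delta k$ columns shattered at a threshold $t$. Negating all columns replaces $t$ by $1-t$, so we may assume $1\le t\le\Delta$. Split the columns into two halves $J^+$ and $J^-$, and negate those in $J^-$. Let $C$ consist of the rows whose sum is now at most $-q/4$.

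Put $z=\mathbf 1/q$. Put $\pi_j=t/\Delta$ on $J^+$ and $\pi_j=-(t-1)/\Delta$ on $J^-$. Then $Cz\le-\mathbf 1/4$ and $\pi^Tz=1/(2\Delta)$, so (1) holds.

Let $u\ge0$ have support $U$ with $|U|\le k$. Choose a row whose entries, before negating $J^-$, are at least $t$ exactly on $(J^+\cap U)\cup(J^-\setminus U)$. After negation its sum is at most $-q/2+2\Delta k=-q/4$, so it is a row of $C$. Its product with $u$ is at least $\Delta\pi^Tu$. This proves (2). ■

### 3.3 Large subdeterminants

A large determinant provides many rows whose signs can be prescribed with a good margin. We make a random half of these rows tight and let the objective reward the other half. The upper bound of Section 2.1 then shows that short moves produce too few patterns to exploit this reward.

**Proposition 6.** *Let $D<\infty$, $\theta>0$ and $0<\varepsilon<\theta/3$. Let $s$ be sufficiently large with $H:=H(s)\ge s^{\theta-\varepsilon}$, and put $k=\lfloor s^{1-3\varepsilon/\theta}\rfloor$. Then there is a $k$-obstruction of strength $H/(48\Delta s)$.*

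*Proof.* *Step 1: well-separated rows.* Start with an $s\times s$ member of determinant $\pm H^s$. While some row has Euclidean distance less than $H/2$ from the span of the other remaining rows, delete it. Let $F$ be the resulting $t\times s$ matrix.

The volume spanned by the rows of $F$ is at least $H^s(H/2)^{t-s}$ and at most $(\Delta\sqrt s)^t$. Since $H\ge2$, this gives
$$t\ge \frac{s}{\log_2(\Delta\sqrt s)} .$$
The norms of the columns of the pseudoinverse $F^+$ are the reciprocals of the distances just considered. Each is therefore at most $2/H$.

*Step 2: a direction with a margin.* Let $\sigma\in\{\pm1\}^t$ be uniformly random. Put $R=\{i:\sigma_i=-1\}$ and $S=\{i:\sigma_i=1\}$. We have $\mathbb E\|F^+\sigma\|_2^2\le4t/H^2$. By Markov's inequality and the law of large numbers, with probability at least $3/4-o(1)$,
$$\|F^+\sigma\|_1\le 4s/H\qquad\text{and}\qquad|S|\ge t/3.\tag{3}$$
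Put $\gamma=H/(4s)$ and $\mu=\gamma t/6$. Then $\mu=\Omega(s^{\theta-\varepsilon}/\log s)$.

*Step 3: short moves.* We claim that, with probability $1-o(1)$,
$$\sum_{i=1}^t\max\{(Fu)_i-r,\,0\}\le\mu\|u\|_1\tag{4}$$
for all $u\in\mathbb Z^s$ and $r\ge0$ such that $\|u\|_1\le k$ and $(Fu)_i\le r$ for all $i\in R$.

We first build nets. Put $\vartheta=\theta+\varepsilon$. For $0<\xi\le\Delta$, Proposition 2 gives an integer $M(\xi)=O(\xi^{-1/(1-\vartheta)})$ such that $2\Delta E_M/M\le\xi/3$ for $M=M(\xi)$. Here $E_M$ refers to $F/\Delta$. In particular $E_M\le M/2$. Let
$$\mathcal N(\xi)=\{2Fu'/M:\ u'\in\mathbb Z^s,\ \|u'\|_1\le M\}.$$
This set has at most $(2s+1)^M$ elements. For $\|v\|_1\le1$, apply Lemma 1 to $Mv/2$, negating the columns where $v$ is negative. It shows that $Fv$ is within $\ell_\infty$-distance $\xi/3$ of a point of $\mathcal N(\xi)$.

Let $\operatorname{Top}_\ell(w)$ denote the indices of the $\ell$ largest entries of $w$, with ties broken by index. Put
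$$L=1+\ln s,\qquad p=\lceil2k\log_2(2s+1)\rceil,\qquad \xi_\ell=\frac{\mu}{\ell L}.$$
For large $s$ we have $p\le t$. Consider the following two events.

(a) $\operatorname{Top}_p(Fu)\subseteq S$ for some $u\in\mathbb Z^s$ with $\|u\|_1\le k$.

(b) $\operatorname{Top}_\ell(w')\subseteq S$ for some $\ell$ with $\mu/(\Delta L)\le\ell\le p$ and some $w'\in\mathcal N(\xi_\ell)$.

Event (a) has probability at most $(2s+1)^k2^{-p}=o(1)$. For event (b), the choice of $k$ gives $p^\vartheta L/\mu\le s^{-\varepsilon}(\log s)^{O(1)}$. Hence, uniformly in $\ell$,
$$\frac{M(\xi_\ell)}{\ell}=O\Big(\big(\ell^\vartheta L/\mu\big)^{1/(1-\vartheta)}\Big)=o\Big(\frac1{\log s}\Big).$$
So event (b) has probability at most $\sum_{\ell\ge\mu/(\Delta L)}2^{-\ell/2}=o(1)$.

Suppose that neither event occurs and that $(u,r)$ violates (4). Then $u\ne0$. Put $w=Fu/\|u\|_1$ and $r'=r/\|u\|_1$. All indices with $w_i>r'$ lie in $S$. Since (a) fails, there are fewer than $p$ of them.

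The excesses $w_i-r'$ of these indices sum to more than $\mu$, whereas $\sum_{\ell\le p}\xi_\ell\le\mu$. So for some $\ell<p$, the $\ell$th largest excess is greater than $\xi_\ell$. Excesses are at most $\Delta$, so $\ell\ge\mu/(\Delta L)$.

Choose $w'\in\mathcal N(\xi_\ell)$ within distance $\xi_\ell/3$ of $w$. On $\operatorname{Top}_\ell(w')$ we have $w'_i>r'+2\xi_\ell/3$, and hence $w_i>r'$. This set therefore lies in $S$, so (b) occurs. This contradiction proves the claim.

*Step 4: the obstruction.* Fix $\sigma$ satisfying (3) and (4), and let $z=F^+\sigma/\|F^+\sigma\|_1$. Negate columns of $F$, together with the corresponding entries of $z$, so that $z\ge0$. Property (4) is unaffected. By (3), $Fz\le-\gamma$ on $R$ and $Fz\ge\gamma$ on $S$.

Let $C=F_R$, and define $\pi$ by
$$\pi^Tu=\frac1{2\Delta t}\Big(\sum_{i\in S}(Fu)_i-\mu\mathbf 1^Tu\Big).$$
Then $\|\pi\|_\infty\le1$, and
$$\pi^Tz\ge\frac{\gamma t/3-\mu}{2\Delta t}=\frac{\gamma}{12\Delta}=\frac{H}{48\Delta s}.$$
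So (1) holds. For $u$ and $r$ as in (2), inequality (4) gives $\pi^Tu\le|S|r/(2\Delta t)\le r$. ■

*Proof of Theorem 1.* By Lemma 4, every obstruction bounds $\gamma_k$ from below. Propositions 3 and 5 then show that $c<\infty$ implies $D<\infty$, so exactly one case applies.

Case (i) follows from Propositions 3 and 4, and case (iii) from Proposition 5.

In case (ii), Propositions 2 and 4 give the displayed bounds and place the exponent in $[-2,\theta-1]$. If $\theta>0$, Proposition 6 applies for infinitely many $s$. The exponent is therefore at least $(\theta-\varepsilon-1)/(1-3\varepsilon/\theta)$. Letting $\varepsilon\to0$ completes the proof. ■

## 4 The bounds for the bilevel problem

In this section we convert the error $\gamma_k$ into guarantees for $\eta_k^*$. Let $\mathrm{LP}(x)$ be the value of the follower's linear relaxation over $Q(x)$.

### 4.1 Zero-sum problems

**Lemma 5.** *Let $D<\infty$ and $\varepsilon>(1+1/\delta)\gamma_k$. For all sufficiently large $n$, in every problem with margin $\delta$, every $k$-optimal response $y$ to every $x$ satisfies $\beta^Ty\ge\mathrm{LP}(x)-\varepsilon n$.*

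*Proof.* The claim is trivial for $\varepsilon\ge1$. Otherwise choose $\gamma_k<\gamma<\gamma'$ with $\gamma+\gamma'/\delta\le\varepsilon$.

Mix an optimal point of the relaxation with $\bar y$, giving $\bar y$ the weight $\gamma'/\delta$. The mixture has slack at least $\gamma'n$ in every row and value at least $\mathrm{LP}(x)-\gamma'n/\delta$.

Apply Lemma 1 to the mixture, with $2n$ in place of $k$. By Proposition 2, this changes each row by $O(\sqrt n)$. We obtain $y^*\in\mathcal P(x)$ with no smaller value and with slack at least $\gamma n$.

If $\beta^Ty<\mathrm{LP}(x)-\varepsilon n$, then $\beta^Ty^*>\beta^Ty+\gamma n$. At least $\gamma n$ variables are then free in $Q(x)$, and $y$ is $\gamma$-dominated in the instance on these variables. Since $\gamma>\gamma_k$, this is impossible for large $n$. ■

*Proof of Theorem 2.* Replace a $k$-optimal response by an optimal one. By Lemma 5, the leader loses at most $\varepsilon n$, which proves the upper bound. All lower bounds in Theorem 1 came from obstructions, so the second part of Lemma 4 transfers them to $g_k$. ■

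### 4.2 General leader objectives

For an arbitrary $\alpha_2$, we need responses that are close in Hamming distance as well as in value.

*Proof of Theorem 3.* Take $\varepsilon$ as in Lemma 5, and fix $\rho>0$. For a given $x$, let $\lambda\ge0$ be an optimal dual vector of the relaxation, and put $r=\beta-B^T\lambda$. Let $y^0$ be a vertex of $Q(x)$ that maximizes $r^Ty$. For every $y\in Q(x)$, duality gives
$$\mathrm{LP}(x)-\beta^Ty=\lambda^T(d-Ax-By)+\sum_j|r_j|\,|y_j-y_j^0| .$$

Taking $y=\bar y$ shows that $\|\lambda\|_1\le1/\delta$. Taking $y$ to be $k$-optimal shows that $\|y-y^0\|_1\le\varepsilon n/\rho+Z$, where
$$Z=\sup_{\|\lambda\|_1\le1/\delta}\big|\{j:|\beta_j-(B^T\lambda)_j|\le\rho\}\big| .$$
Optimal responses are also $k$-optimal, and $Z$ does not depend on $x$. Hence
$$\eta_k^*-\eta^*\le2(\varepsilon n/\rho+Z).$$

To bound $Z$, majorize the indicator of $[-\rho,\rho]$ by a $(1/\rho)$-Lipschitz function with values in $[0,1]$ and support $[-2\rho,2\rho]$. For fixed $\lambda$, each summand has mean at most $4\phi\rho$. The symmetrization and contraction inequalities [10] give
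$$\mathbb EZ\le4\phi\rho n+\frac{2}{\rho\delta}\,\mathbb E\|B\sigma\|_\infty ,$$
where $\sigma$ is a random sign vector. The matrix $B$ has polynomially many distinct rows, so Hoeffding's inequality gives $\mathbb E\|B\sigma\|_\infty=O(\sqrt{n\log n})$.

The choice $\rho=\sqrt{\varepsilon/(4\phi)}$ yields $\mathbb E[\eta_k^*-\eta^*]\le(8\sqrt{\phi\varepsilon}+o(1))n$. Finally, let $\varepsilon$ decrease to $(1+1/\delta)\gamma_k$. ■

Both proofs keep $x$ fixed. The same upper estimates therefore bound the loss from using an optimal leader decision of $\mathrm{BP}_k$ in BP.

## 5 Case studies

### 5.1 Knapsack interdiction

Suppose the leader removes items, under arbitrary constraints, to minimize the follower's profit. The follower has arbitrary nonnegative profits and $m$ knapsack constraints. The weights are real numbers in $[0,1]$, and the capacities are at least $\delta n$. Let $v^*$ be the min-max value, and let $v_k\le v^*$ be the bound at level $k$.

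**Proposition 7.** *There is an absolute constant $K$ such that, for all $n$, $m$ and $k\ge1$,*
$$v_k\ge\Big(1-\frac{K\sqrt{\min\{m,k\}\log(2+m/k)}}{\delta k}\Big)v^* .$$

*Proof.* Fix the leader's decision. If at most $k$ items remain, every $k$-optimal response is optimal. Otherwise let $\tau$ be as in Proposition 1 for the remaining items. By (D1), $\tau/(\delta n)$ is at most the displayed fraction, and we may assume it is less than $1$.

Scaling an optimal packing by $1-\tau/(\delta n)$ leaves slack at least $\tau$ in every row. By Proposition 1, every $k$-optimal response earns at least this fraction of the optimal profit. Minimizing over the leader's decisions proves the claim. ■

For the single-constraint problem tested in [1], the relative gap is therefore $O(1/(\delta k))$, regardless of the number of items.

### 5.2 Laminar knapsack constraints

Let the items have weights $w_j\in\{1,\dots,\Delta\}$, where $\Delta\ge2$, and impose one capacity on each set of a laminar family. The kernel equations say that $\sum w_jz_j$ vanishes on each set minus its children. Circuits therefore have at most two nonzero entries, and $c=2\Delta-1$. By Theorem 1, the error vanishes exactly from level $2\Delta-1$ on, however deep the family is.

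Exactness can still require level $n$, even for $\Delta=2$. Order the items as $v,a_1,b_1,\dots,a_L,b_L$, with the following data before normalizing the profits.

| Item | Weight | Profit | Capacity of the prefix ending here |
|---|---|---|---|
| $v$ | $1$ | $L-1$ | none |
| $a_l$ | $2$ | $L+2-l$ | $2l$ |
| $b_l$ | $2$ | $L+1-l$ | $2l+1$ |

In a feasible set, the $l$th selected item of weight $2$ comes no earlier than $a_l$. If $v$ is selected, it comes no earlier than $b_l$. Its profit exceeds that of $b_l$ only if it is $a_l$, and then the excess is $1$.

Hence the only feasible set better than $\{v,b_1,\dots,b_L\}$ is its complement. So this set is $(n-1)$-optimal but not optimal.

### 5.3 Extremal rates

**Paths.** Consider the class generated by the rows $y_j-y_{j+1}$. It is totally unimodular and has $c=\infty$.

Suppose $y$ is $\gamma$-dominated by $y^*$, and define $C$ and $R$ as in Proposition 3. Let $Z_j$ be the net change of the copies of column $j$, so that $\sum_j|Z_j|\le n$. Along $L$ consecutive rows of $R$, the values $Z_j$ increase in steps of at least $\gamma n/2$. Thus $\gamma L^2/8\le1$.

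Every circuit of a row submatrix of $C_R$ therefore has entries in $\{0,\pm1\}$ and at most $1+\sqrt{8/\gamma}$ nonzero entries. For large $n$, Lemma 2 gives a feasible improving move of that size. So $\gamma_k\le8/(k-1)^2$ for $k\ge2$, and the lower bound of order $k^{-2}$ is attained.

**Stars.** The class generated by the rows $y_0+y_j$ is also totally unimodular, and it has $c=\infty$ and $D<\infty$. Take $k$ rows, negate columns $1,\dots,k$, and put
$$z=\frac{(1,2,\dots,2)}{2k+1},\qquad \pi=(1,0,\dots,0).$$
An integer vector $u\ge0$ with $\|u\|_1\le k$ and $u_0\ge1$ has some $u_j=0$. Hence $Cu\le r\mathbf 1$ forces $u_0\le r$. This is a $k$-obstruction of strength $1/(2k+1)$, so the exponent is $-1$.

**Halfspaces.** Let the columns be points of $\mathbb R^\ell$, where $\ell\ge2$, and let the rows be incidence vectors of halfspaces. These induce $O(s^\ell)$ sets on $s$ points. By (D2) and Proposition 1, $\gamma_k=O(k^{-1/2-1/(2\ell)})$.

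Alexander [2] showed that some $s$-point sets have halfspace discrepancy $\Omega(s^{1/2-1/(2\ell)})$. By (D3), $\theta\ge1/2-1/(2\ell)$. Proposition 6 then shows that the exponent is exactly $-1/2-1/(2\ell)$. Since $\ell$ is arbitrary, the limit $-1/2$ in case (ii) cannot be improved.

## References

[1] A hierarchy bounds of bilevel mixed 0-1 programs. Manuscript, October 2019.

[2] Ralph Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

[3] Noga Alon, Alon Gonen, Elad Hazan, and Shay Moran. Boosting simple learners. In *Proceedings of STOC*, 2021.

[4] Federico Battista and Ted K. Ralphs. Improving directions in mixed integer bilevel linear optimization. arXiv:2511.03566.

[5] Marcin Briański, Martin Koutecký, Daniel Král', Kristýna Pekárková, and Felix Schröder. Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming. *Mathematical Programming*, 208, 2024.

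[6] Friedrich Eisenbrand, Christoph Hunkenschröder, and Kim-Manuel Klein. Faster algorithms for integer programs with block structure. In *Proceedings of ICALP*, 2018.

[7] Wenceslas Fernandez de la Vega and George S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

[8] Jack E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 9:207–226, 1975.

[9] Haotian Jiang and Victor Reis. A tighter relation between hereditary discrepancy and determinant lower bound. In *Proceedings of SOSA*, 2022.

[10] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] László Lovász, Joel Spencer, and Katalin Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[12] Jiří Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 13:593–601, 1995.

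[13] Jiří Matoušek. The determinant bound for discrepancy is almost tight. *Proceedings of the American Mathematical Society*, 141:451–460, 2013.

[14] Jiří Matoušek, Emo Welzl, and Lorenz Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13:455–466, 1993.

[15] Xueyu Shi, Oleg A. Prokopyev, and Ted K. Ralphs. Mixed integer bilevel optimization with a $k$-optimal follower: a hierarchy of bounds. *Mathematical Programming Computation*, 15:1–51, 2023.

[16] Joel Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.
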